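# The Exact Limit of Feedback Against Unknown Dissipative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much unknown dissipative dynamics a feedback controller can tolerate. A known linear plant is coupled to several unknown nonlinear subsystems, each of $L_2$ gain at most one. A linear controller stabilizes all such networks when the optimal diagonally scaled $H_\infty$ norm $\gamma^*$ is below one. Since the subsystems never change, a controller that learns them might be expected to do better.

We prove that it cannot, provided the plant is regular and no controller can isolate one group of subsystems from the others. If $\gamma^*>1$, then for every deterministic causal controller there are smooth, time-invariant, exponentially stable subsystems, with two states each, for which the loop diverges exponentially. We build them with the dissipative projection of Okamoto and Kojima. The same threshold holds for every stabilizable and detectable plant once arbitrarily weak parasitic couplings are admitted. We also obtain a converse of the Moylan–Hill network theorem. Two examples show that one state is not enough and that the coupling hypothesis cannot be dropped.

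## 1 Introduction

Dissipativity allows a component to be used in a design without a model of it. One only needs to know that its state $x$, input $u$ and output $y$ obey an energy balance such as

$$
\underbrace{V(x(t))-V(x(0))}_{\text{stored}}\le\underbrace{\int_0^t|u|^2}_{\text{received}}-\underbrace{\int_0^t|y|^2}_{\text{emitted}}. \tag{1}
$$

When several such components are attached to a linear plant, the standard design weights their balances and solves an $H_\infty$ problem. The result is a linear time-invariant (LTI) controller that makes no attempt to find out what the components are.

This raises a basic question about learning in control. *Can any feedback law tolerate components of larger gain than the best such design?* For several other kinds of uncertainty, nonlinear or adaptive feedback is strictly better. For several dynamic components, the strongest negative result we know is that of Savkin and Petersen (1995). It covers time-invariant controllers whose state decays under a uniform estimate, and it lets the uncertainty vary arbitrarily in time. Learning falls outside that setting. A learning controller keeps what it has learned, accepts a transient that depends on the unknown system, and exploits the fact that this system is fixed. We know of no earlier answer in this case.

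Our answer uses an idea of Okamoto and Kojima (2024). To train dissipative neural models, they fix the storage function and solve the nonlinear Kalman–Yakubovich–Popov (KYP) equations for the dynamics. The output map, the dissipation residual and the motion along level sets of $V$ all remain free. We use this freedom to construct an opponent for a given controller. The motion along the level sets keeps time, the output map emits test signals, and the residual absorbs the energy that returns. The projection guarantees (1) for every input.

This work makes four contributions:

- **(i)** We show that $1/\gamma^*$ is the exact gain threshold over all causal controllers for regular connected plants, and for all stabilizable and detectable plants with weak parasitic couplings.
- **(ii)** For every regular plant, we show that no causal controller has a uniform transient bound beyond this threshold.
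- **(iii)** We prove a converse of the Moylan–Hill theorem within the class of smooth two-state systems.
- **(iv)** We show that both the number of states and the connectedness hypothesis in (i) are needed.

## 2 Related Work

**Dissipative Projections.** The nonlinear KYP equations are due to Hill and Moylan (1976). Manek and Kolter (2019) enforced stability of learned dynamics by projecting along $\nabla V$. Okamoto and Kojima (2024) extended this to quadratic supply rates. They do not study feedback design.

**Nonlinear versus Linear Control.** Nonlinear controllers do not improve the optimal $H_\infty$ norm (Khargonekar and Poolla 1986). Poolla and Ting (1987) proved a related result for robust input-output stabilization with unstructured uncertainty. Savkin and Petersen (1995) treated several blocks, under the restrictions described above.

Other uncertainty classes behave differently. Nonlinear feedback is strictly better for time-varying parameters (Petersen 1985; Blanchini and Megretski 1999). For unknown linear dynamics, adaptation stabilizes any plant that has a stabilizing controller of known order (Mårtensson 1985), and it can improve asymptotic performance (Poolla and Shamma 1995). Xie and Guo (2000) posed the question of the maximal capability of feedback. They answered it for a scalar discrete-time plant with an unknown Lipschitz nonlinearity.

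**Converse Stability Theorems.** Moylan and Hill (1978) gave the weighted storage criterion for networks. Recent extensions and applications include Repasova and van Waarde (2026) and Huang et al. (2026). For a fixed linear system, such criteria are necessary against time-varying operators (Megretski and Treil 1993; Shamma 1994). Khong and van der Schaft (2018) proved converses for nonlinear input-output maps. Stramigioli (2015) destabilized a single non-passive system with a passive environment that stores the energy it extracts.

We borrow that last idea. We also borrow the concatenation of shifted worst-case signals from the operator converses, and the indistinguishability argument familiar from $H_\infty$ theory. Choosing weights from running totals follows Blackwell (1956).

## 3 Background

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. A subsystem is

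$$
\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{2}
$$

with $f,g,h$ of class $C^\infty$, $f(0)=0$ and $h(0)=0$. Supply rates have the form $w(u,y)=y^{\mathsf T}Qy+2y^{\mathsf T}Su+u^{\mathsf T}Ru$ with $R\succeq0$.

**Definition 1 (Dissipative Subsystem).** The class $\mathbb S(w)$ consists of the subsystems that have a smooth, positive definite, proper function $V$ and a rate $\varepsilon>0$ such that $\dot V\le w(u,y)-\varepsilon V$ for all $x$ and $u$. We write $\mathbb S$ when $w=|u|^2-|y|^2$. A member is *planar* if $x\in\mathbb R^2$ and $V=|x|^2$.

**Proposition 2 (Dissipative Projection; Okamoto and Kojima 2024).** *Let $V=|x|^2$ and $\Pi=I-xx^{\mathsf T}/|x|^2$. Let $\hat f,h,\ell$ be smooth maps that vanish near the origin, and set*

$$
f=\Pi\hat f+\big(h^{\mathsf T}Qh-|\ell|^2-\varepsilon V\big)\frac{x}{2|x|^2},\qquad
g=\frac{x}{|x|^2}\big(h^{\mathsf T}S-\ell^{\mathsf T}\sqrt R\big). \tag{3}
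$$

*Then $f$ and $g$ are smooth, and*

$$
\dot V=w(u,y)-|\ell+\sqrt R\,u|^2-\varepsilon V. \tag{4}
$$

*Proof.* This is their projection with an added damping term. Near the origin, $f=-\varepsilon x/2$ and $g=0$. For (4), expand $2x^{\mathsf T}(f+gu)$ and use $x^{\mathsf T}\Pi=0$. ∎

Subsystems $\Sigma_1,\dots,\Sigma_N$, with stacked inputs $u=(u_i)$ and outputs $y=(y_i)$, are attached to the plant

$$
\dot z=Az+B_1y+B_2v,\qquad u=C_1z+D_{11}y+D_{12}v,\qquad m=C_2z+D_{21}y. \tag{5}
$$

Here $v$ is the control and $m$ is the measurement. Any of $z,v,m$ may have dimension zero. The initial state $z(0)$ is arbitrary but fixed. The zero-state open-loop maps are denoted $P_{uy}$, $P_{uv}$ and $P_{my}$.

Throughout, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. The plant is *regular* if $D_{12}$ is injective, $D_{21}$ is surjective, and for $\operatorname{Re}s\ge0$,

$$
\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix}\text{ is injective},\qquad
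\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}\text{ is surjective}.
$$

The standard assumptions of Doyle et al. (1989) imply regularity.

**Definition 3 (Controller).** A controller is any causal map $\mathcal K:m\mapsto v$ between locally square-integrable signals that is well posed with the plant. This means that for each smooth external signal $y$ and each $t>0$, equations (5) with $v=\mathcal Km$ have exactly one solution on $[0,t]$.

A controller may thus be time-varying, discontinuous and of unbounded memory. The benchmark for linear design is

$$
\gamma^*=\inf_{G,D}\|DGD^{-1}\|_\infty. \tag{6}
$$

Here $G$ ranges over the closed-loop maps $y\mapsto u$ of internally stabilizing finite-dimensional LTI controllers, and $D$ multiplies the $i$th block by a constant $d_i>0$.

**Proposition 4 (Scaled Small Gain).** *If $\gamma^*<1$, one LTI controller makes the loop globally asymptotically stable for all $\Sigma_i\in\mathbb S$. Moreover, $\int_0^\infty|u|^2$ has a bound depending only on the initial plant and controller states and the initial storages.*

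*Proof.* This is classical. The bounded real lemma gives a positive definite quadratic form $W$ in the plant and controller states, and $c>0$, with $\dot W\le|Dy|^2-|Du|^2-c(W+|y|^2)$. Both claims follow by differentiating $W+\sum_id_i^2V_i$. ∎

We also use the four-block distance formula. Here $RH_\infty$ denotes the proper, stable, real-rational matrices, acting causally on $L_2(\mathbb R)$.

**Proposition 5 (Feintuch and Francis 1985; Foias and Tannenbaum 1988).** *Let $G_1,G_2,G_3\in RH_\infty$, with $G_2$ injective and $G_3$ surjective on the imaginary axis and at infinity. Then*

$$
\inf_{\Theta\in RH_\infty}\|G_1+G_2\Theta G_3\|_\infty=\sup\,\langle\psi,G_1\eta\rangle. \tag{7}
$$

*The supremum is over unit vectors $\eta,\psi\in L_2(\mathbb R)$ with $G_3\eta=0$ on $(-\infty,0)$ and $G_2^*\psi=0$ on $(0,\infty)$.*

After inner-outer factorization, the right side is the norm of the usual four-block operator from $H_2\oplus L_2$ to $H_2^\perp\oplus L_2$.

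## 4 Method

### 4.1 Probe-based Framework

**Problem 6.** Suppose $\gamma^*>1$. Is there a controller that drives the plant and subsystem states to zero for every choice of $\Sigma_1,\dots,\Sigma_N\in\mathbb S$?

No rate or transient bound is required. Allowing subsystems of gain $\rho$ multiplies $\gamma^*$ by $\rho$, so a negative answer identifies $1/\gamma^*$ as the limit of all feedback.

Our opponent uses signals that the controller sees only when it is too late to cancel their effect.

**Definition 7 (Probe).** A *probe* of length $T$ is a pair $\eta,\psi\in C_c^\infty(0,T)$, taking values in the spaces of $y$ and $u$ respectively, such that for some $\tau\in[0,T]$:

1. $P_{my}\eta=0$ on $[0,\tau]$;
2. $\langle\psi,P_{uv}v\rangle=0$ whenever $v=0$ on $[0,\tau]$.

Its *value* is $\nu=\langle\psi,P_{uy}\eta\rangle$. The plant is *connected* if, for each nonempty proper subset $I\subset\{1,\dots,N\}$, some probe of nonzero value has $\eta_i=0$ for $i\notin I$ and $\psi_i=0$ for $i\in I$.

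A probe can be lengthened by padding with zeros. Connectedness is automatic for $N=1$.

There is also a simple sufficient condition. Draw an edge $j\to i$ if some linear functional of $u_i$ is affected by $y_j$ but not by $v$ (take $\tau=0$). Draw one also if some direction of $y_j$ affects $u_i$ but not $m$ (take $\tau=T$). If this graph is strongly connected, the plant is connected.

### 4.2 Energy Growth Against Any Controller

Suppose that $y=\pm\alpha\eta(\cdot-t_0)$ on $[t_0,t_0+T]$, with $\alpha>0$. Define the *cost* and *receipt* of channel $i$ by

$$
c_i=\alpha^2\|\eta_i\|^2,\qquad r_i=\frac{\langle\psi_i,u_i(t_0+\cdot)\rangle^2}{\|\psi_i\|^2}\le\int_{t_0}^{t_0+T}|u_i|^2,
$$

with $r_i=0$ if $\psi_i=0$.

**Lemma 8 (Unavoidable Response).** *Fix a controller and a smooth history $y$ on $[0,t_0]$ that vanishes near $t_0$. For at least one of the two signs,*

$$
\sum_i\|\psi_i\|\sqrt{r_i}\ge\alpha|\nu|. \tag{8}
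$$

*Proof.* Given in Appendix A.

**Lemma 9 (Existence of Probes).** *Let the plant be regular and $0<\gamma<\gamma^*$. For each $b\in(0,\infty)^N$ there is a probe with*

$$
\nu^2>\gamma^2\Big(\sum_i\frac{\|\eta_i\|^2}{b_i}\Big)\Big(\sum_ib_i\|\psi_i\|^2\Big). \tag{9}
$$

*Proof.* Given in Appendix B.

Inequality (8) lets the controller decide which channel receives the energy. However, each subsystem must pay for its own output. We therefore keep a budget $b_i$ for each channel, weight that channel by $1/b_i$, and force the product of the budgets to grow.

**Lemma 10 (Budget Growth).** *Let the plant be regular with $\gamma^*>1$. There is $\varrho>1$ with the following property. For every controller there are consecutive intervals $J_0,J_1,\dots$ covering $[0,\infty)$, a signal $y$ equal to a multiple of a shifted probe input on each $J_n$, and positive vectors $b^n$ with $b^0=(1,\dots,1)$, such that*

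$$
c_i^n\le\tfrac12b_i^n,\qquad \varrho\,b_i^{n+1}\le b_i^n-c_i^n+r_i^n,\qquad\prod_ib_i^n=\varrho^{Nn}. \tag{10}
$$

*If the plant is connected, the probes can be taken from a finite set with a common length $T$, and*

$$
\varrho^n/K\le b_i^n\le K\varrho^n. \tag{11}
$$

*This set and the constant $K$ do not depend on the controller.*

*Proof.* Given in Appendix C.

### 4.3 Realization by Dissipative Projection

So far $y$ is only a signal. The projection turns it into the response of a fixed subsystem.

**Lemma 11 (Planar Realization).** *Let $u$ be locally square integrable. Let $y$ and $k$ be smooth on $\mathbb R$ and zero for $t\le0$. Let $\varepsilon,\lambda,\theta>0$ and $0<t_1\le\infty$. Suppose that on $[0,t_1)$ an absolutely continuous function $E$ satisfies*

$$
\dot E=w(u,y)-|\sqrt R\,u-k|^2-\varepsilon E,\qquad E(t)\ge2\theta e^{\lambda t}. \tag{12}
$$

*Then some planar member of $\mathbb S(w)$ with rate $\varepsilon$, started at $(\sqrt{E(0)},0)$ and driven by $u$, has output $y$ and $|x|^2=E$ on $[0,t_1)$.*

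*Proof.* Given in Appendix D.

### 4.4 Limit of Feedback

**Theorem 12 (Limit of Feedback).** *Let the plant be regular with $\gamma^*>1$.*

**(a)** *If the plant is connected, there are $\lambda,\varepsilon,c>0$, depending only on the plant, with the following property. For every controller there are planar $\Sigma_i\in\mathbb S$ with rate $\varepsilon$ for which the loop has a solution with $x_i(0)=(1,0)$ and*

$$
1+\int_0^t|u_i|^2\ \ge\ |x_i(t)|^2\ \ge\ ce^{\lambda t}\qquad\text{for all }i\text{ and all }t\ge0. \tag{13}
$$

**(b)** *In (a), the $\Sigma_i$ can instead be given $\dim u_i+2$ states, storage $|x|^2$, a fixed unit initial state, a constant $g$, and*

$$
|\partial^\beta f(x)|+|\partial^\beta h(x)|\le C_\beta(1+|x|)^2\quad\text{for every multi-index }\beta,
$$

*where the $C_\beta$ depend only on the plant.*

**(c)** *Even if the plant is not connected, for every controller and every $C$ there are planar $\Sigma_i\in\mathbb S$ and a solution with $x_i(0)=(1,0)$ such that $\int_0^t|u|^2>C$ for some $t$.*

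*Proof.* Given in Appendix E.

Part (a) answers Problem 6. By (b), the answer is the same when the controller is told the order, storage function, decay rate and initial state of each subsystem, together with these bounds on all derivatives. By (c), the threshold of Savkin and Petersen holds for all causal controllers, even if a uniform bound is demanded from one initial state only.

For a general plant, define $P^\kappa$ by adding parasitic couplings of size $\kappa>0$. Each $y_i$ gains two components, which are multiplied by $\kappa$ and added to $\dot z$ and to $m$ respectively. Each $u_i$ gains the components $\kappa(z,v,y)$.

**Corollary 13 (General Plants).** *Let the plant be stabilizable and detectable. If $\gamma^*<1$, one LTI controller stabilizes $P^\kappa$ for all small $\kappa$ and all $\Sigma_i\in\mathbb S$. If $\gamma^*>1$, the conclusions of Theorem 12(a) and (b) hold for $P^\kappa$, for every $\kappa>0$.*

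*Proof.* The two plants have the same stabilizing LTI controllers. For a fixed controller and scaling, the norm in (6) is continuous in $\kappa$, which gives the first claim. The original closed-loop map is a submatrix of the new one, so $\gamma^*(P^\kappa)\ge\gamma^*$. The added blocks $\kappa I$ make $P^\kappa$ regular. The components $\kappa y$ make it connected. ∎

**Corollary 14 (Disturbance Attenuation).** *Let the plant be regular and connected with $\gamma^*>1$, and regard $y_1$ as an external disturbance. For every controller there are planar $\Sigma_2,\dots,\Sigma_N\in\mathbb S$ and a disturbance for which $\int_0^t(|u_1|^2-|y_1|^2)\to\infty$.*

*Proof.* Apply (1) to $\Sigma_1$ in Theorem 12(a). ∎

Thus learning cannot achieve gain one even after a transient that depends on the subsystems.

Finally, consider a static interconnection $u=My$ with arbitrary supply rates $w_i$, including passivity. Define symmetric matrices $W_i$ by $y^{\mathsf T}W_iy=w_i((My)_i,y_i)$, and put $w_i^\delta=w_i+\delta|y_i|^2$.

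**Corollary 15 (Converse Moylan–Hill Theorem).** *Exactly one of the following holds.*

1. *There are $p_i>0$ with $\sum_ip_iW_i\prec0$. Then, for small $\delta>0$, every network with $\Sigma_i\in\mathbb S(w_i^\delta)$ is globally asymptotically stable.*
2. *For every $\delta>0$, some network of planar $\Sigma_i\in\mathbb S(w_i^\delta)$ has an exponentially growing solution.*

*Proof.* Given in Appendix F.

## 5 Result

Two benchmarks, both solved analytically, test the sharpness of Theorem 12.

### 5.1 Three-node Ring Benchmark

Take scalar channels with $u_i=\rho(y_{i+1}-y_{i-1})$, indices modulo 3, and no control. The interconnection matrix has norm and spectral radius $\sqrt3\rho$, so $\gamma^*=\sqrt3\rho$. The plant is regular and connected. Planar subsystems therefore destabilize it whenever $\rho>1/\sqrt3$.

**Proposition 16.** *If $\rho<1/\sqrt2$, all solutions converge to zero for all one-state $\Sigma_i\in\mathbb S$.*

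*Proof.* Given in Appendix G.

Hence two is the least number of states for which Theorem 12(a) and Corollary 15 hold.

### 5.2 Integrator Benchmark

Take an integrator with an uncertain actuator and an uncertain sensor:

$$
\dot z=v+y_1,\qquad m=z+y_2,\qquad u_1=\rho v,\qquad u_2=\rho z.
$$

This plant is regular. It is not connected, because $y_2$ has no open-loop effect on $u_1$.

**Proposition 17.** *Here $\gamma^*=\sqrt2\rho$. Nevertheless, one time-varying controller drives $z,x_1,x_2$ to zero for every $\rho<1$ and all $\Sigma_1,\Sigma_2\in\mathbb S$.*

*Proof.* Given in Appendix H.

Connectedness therefore cannot be removed from Theorem 12(a). The improvement for $1/\sqrt2<\rho<1$ is fragile. It admits no uniform transient bound, by Theorem 12(c), and arbitrarily weak parasitic couplings destroy it, by Corollary 13.

## 6 Conclusion

Solving the KYP equations for the dynamics gives a way to prove lower bounds in feedback control. With it, we showed that scaled linear $H_\infty$ design reaches the limit of all causal feedback for regular connected plants. The same holds for all stabilizable and detectable plants with weak parasitic couplings. Smooth time-invariant subsystems with two states already enforce this limit.

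We have not treated the boundary case $\gamma^*=1$ or randomized controllers. Nor have we found the threshold for a disconnected plant when neither parasitic couplings nor uniform bounds are imposed. Our subsystems have bounded gain, but we do not bound their incremental gain. Whether that stronger prior makes learning useful is a natural next question.

## Appendix A. Proof of Unavoidable Response

Mark the signals produced by the two signs with $+$ and $-$. Then $y^+-y^-=2\alpha\eta(\cdot-t_0)$.

By property 1 of a probe, the plant driven by $(y^+,v^-)$ produces the measurement $m^-$ on $[0,t_0+\tau]$. Thus $v^-$ also solves the loop for $y^+$ on that interval. Uniqueness gives $v^+=v^-$ there.

By linearity,

$$
u^+-u^-=P_{uy}(y^+-y^-)+P_{uv}(v^+-v^-).
$$

Time invariance of the plant and property 2 give $\langle\psi,(u^+-u^-)(t_0+\cdot)\rangle=2\alpha\nu$. For one of the signs, therefore,

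$$
\alpha|\nu|\le|\langle\psi,u(t_0+\cdot)\rangle|\le\sum_i\|\psi_i\|\sqrt{r_i}.\qquad∎
$$

## Appendix B. Proof of Existence of Probes

**Duality.** Choose $F$ and $L$ with $A+B_2F$ and $A+LC_2$ Hurwitz. By the Youla parametrization (Zhou, Doyle, and Glover 1996), the maps $G$ in (6) are $G_1+G_2\Theta G_3$ with $\Theta\in RH_\infty$. Here $G_1$ is the closed loop of the observer-based controller, and $G_2,G_3$ have the realizations

$$
G_2=(A+B_2F,\ B_2,\ C_1+D_{12}F,\ D_{12}),\qquad G_3=(A+LC_2,\ B_1+LD_{21},\ C_2,\ D_{21}).
$$

By regularity, $G_2$ is injective and $G_3$ is surjective on the closed right half-plane and at infinity. Hence $G_2$ has a left inverse in $RH_\infty$, and $G_3$ has a right inverse $G_3^+\in RH_\infty$.

Take $d_i=b_i^{-1/2}$ and apply (7) to $DG_1D^{-1}$, $DG_2$ and $G_3D^{-1}$. Undoing the scaling gives $\eta,\psi\in L_2(\mathbb R)$ with

$$
G_3\eta=0\text{ on }(-\infty,0),\qquad G_2^*\psi=0\text{ on }(0,\infty),\qquad\langle\psi,G_1\eta\rangle>\gamma\|D\eta\|\,\|D^{-1}\psi\|. \tag{14}
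$$

**Smoothing.** Choose $a\in C_c^\infty(\mathbb R)$ close to $\eta$, and $a'\in C_c^\infty(0,\infty)$ close to $G_3\eta$. Then

$$
\eta'=(I-G_3^+G_3)a+G_3^+a'
$$

is smooth, close to $\eta$ in $L_2$, and zero for very negative times. It satisfies $G_3\eta'=a'$. Cutting $\eta'$ off smoothly at a large positive time preserves the first condition in (14), by causality.

The same argument in reversed time applies to $\psi$. We may thus assume that both signals are smooth and compactly supported. Shift time so that their supports, and the image $\tau$ of time zero, lie in some interval $(0,T)$.

**Probe properties.** The state of $G_3$ obeys $\dot e=Ae+B_1\eta+L(C_2e+D_{21}\eta)$, and the bracket vanishes on $[0,\tau]$. So $e$ is the open-loop state on that interval, which gives property 1.

Let $v$ vanish on $[0,\tau]$, and let $\xi$ be the open-loop state it produces. Then $q=v-F\xi$ vanishes on $[0,\tau]$, and $P_{uv}v=G_2q$. After truncating $q$ at time $T$, we get $\langle\psi,P_{uv}v\rangle=\langle G_2^*\psi,q\rangle=0$. This is property 2.

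Finally, when $y=\eta$ and all initial states are zero, the observer-based controller outputs zero on $[0,\tau]$. Property 2 then gives $\langle\psi,G_1\eta\rangle=\nu$, so (14) implies (9). ∎

## Appendix C. Proof of Budget Growth

Fix $\gamma\in(1,\gamma^*)$ and set

$$
\delta=\tfrac12(1-\gamma^{-2}),\qquad\Lambda=1+\gamma^2\delta,\qquad\varrho^{2N}=(1-\delta)\Lambda=\tfrac14(\gamma+\gamma^{-1})^2>1.
$$

**One step.** Given $b=b^n$, take a probe of length at least one that satisfies (9). Choose $\alpha$ so that $\sum_ic_i/b_i=\delta$. In particular $c_i\le b_i/2$. Choose the sign by Lemma 8. The Cauchy–Schwarz inequality gives

$$
\alpha^2\nu^2\le\Big(\sum_ib_i\|\psi_i\|^2\Big)\Big(\sum_i\frac{r_i}{b_i}\Big),
$$

so (9) yields $\sum_ir_i/b_i\ge\gamma^2\delta$.

Scale $r$ down to a vector $\tilde r$ with $\sum_i\tilde r_i/b_i=\gamma^2\delta$, and put $b'=b-c+\tilde r$. Then $b_i/2\le b_i'\le\Lambda b_i$, and

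$$
\prod_i\frac{b_i'}{b_i}\ge\prod_i\Big(1-\frac{c_i}{b_i}\Big)\prod_i\Big(1+\frac{\tilde r_i}{b_i}\Big)\ge(1-\delta)\Lambda=\varrho^{2N}.
$$

Let $b^{n+1}$ be the scalar multiple of $b'$ whose entries have product $\varrho^{N(n+1)}$. The scalar is at most $1/\varrho$. This proves (10).

**A finite set of probes.** Suppose the plant is connected. For each nonempty proper $I$, fix a probe as in Definition 7, normalized so that $\|\eta\|=\|\psi\|=1$. Call its value $\nu_I$. Choose $H\ge2\Lambda$ with $H\nu_I^2>\gamma^2$ for all $I$. Write $\sigma(b)=\max_ib_i/\min_ib_i$.

Condition (9) is open in $b$ and invariant under scaling of $b$. The set $\{\sigma\le H^{N-1}\}$ is compact modulo scaling, so finitely many probes serve all of it. A step from this set leads to $\sigma(b^{n+1})\le K:=2\Lambda H^{N-1}$.

If $\sigma(b)>H^{N-1}$, two consecutive entries of the sorted vector have ratio greater than $H$. So some $I$ satisfies $\min_{i\in I}b_i\ge H\max_{i\notin I}b_i$. The probe for $I$ then satisfies (9), and we use it.

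In this case, passing from $b$ to $b'$ can only lower the entries in $I$, by a factor of at most 2. It can only raise the others, by a factor of at most $\Lambda$. Since $H\ge2\Lambda$, the maximum does not rise and the minimum does not fall. Thus $\sigma$ does not increase.

It follows that $\sigma(b^n)\le K$ for all $n$. The geometric mean of $b^n$ is $\varrho^n$, which gives (11). The finitely many probes are padded to a common length $T$ before the construction starts. ∎

## Appendix D. Proof of Planar Realization

Write $x=(x_1,x_2)$, and put $s=x_2/x_1$ on the half-plane $x_1>0$. Let $\chi$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define

$$
\hat f(x)=\chi\Big(\frac{|x|^2}{\theta}\Big)\begin{bmatrix}0\\x_1\end{bmatrix},\qquad
h(x)=\chi\Big(\frac{|x|^2}{\theta e^{\lambda s}}\Big)y(s),\qquad
\ell(x)=-\chi\Big(\frac{|x|^2}{\theta e^{\lambda s}}\Big)k(s),
$$

with $h=0$ and $\ell=0$ for $x_1\le0$.

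The maps $h$ and $\ell$ vanish outside the set

$$
\{x_1>0,\ s\ge0,\ |x|^2\ge\theta e^{\lambda s}\}.
$$

On any bounded part of this set, $s$ is bounded, so $x_1^2=|x|^2/(1+s^2)$ is bounded away from zero. The set is therefore closed in $\mathbb R^2$ and contained in the open half-plane. Hence $h$ and $\ell$ are smooth on $\mathbb R^2$ and vanish near the origin. Proposition 2 now gives a planar member of $\mathbb S(w)$.

Use $(V,s)$ as coordinates on the half-plane. The vector $f+gu$ differs from $\hat f$ by a radial vector, which does not change $s$. Where $s\ge0$ and $V\ge2\theta e^{\lambda s}$, all cutoffs equal one, and (4) gives

$$
\dot s=1,\qquad\dot V=w(u,y(s))-|\sqrt R\,u-k(s)|^2-\varepsilon V.
$$

By (12), the solution from the given initial state is $(V,s)=(E(t),t)$. Its output is $y(t)$. ∎

## Appendix E. Proof of Limit of Feedback

Fix the controller. Let $y$ be the signal of Lemma 10, and let $u$ be the response of the controlled plant. It suffices to construct subsystems that answer $u_i$ with $y_i$, since these signals then solve the whole loop. Put $\zeta=(1-1/\varrho)/8$. We treat one channel and drop the index $i$.

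**Part (a).** Define $\varepsilon$ and $\lambda$ by $e^{-\varepsilon T}=1-\zeta$ and $e^{\lambda T}=\varrho$. On each $J_n$, choose $k$ smooth and compactly supported in the interior, with $\int_{J_n}|u-k|^2\le\zeta b^n$. Let $E$ solve

$$
\dot E=|u|^2-|y|^2-|u-k|^2-\varepsilon E,\qquad E(0)=1.
$$

Suppose $E(nT)\ge b^n$, which holds for $n=0$. For $t\in J_n$, variation of constants gives

$$
E(t)\ge(1-\zeta)\Big(b^n+\int_{nT}^t|u|^2\Big)-c^n-\zeta b^n\ge\tfrac14b^n. \tag{15}
$$

At the right endpoint, using $b^n\le2(b^n-c^n)$ and $1-4\zeta\ge1/\varrho$, we get

$$
E((n+1)T)\ge(b^n-c^n+r^n)-\zeta(2b^n+r^n)\ge(1-4\zeta)(b^n-c^n+r^n)\ge b^{n+1}.
$$

So (15) holds for all $n$. By (11), $E(t)\ge ce^{\lambda t}$ with $c=1/(4K\varrho)$. Lemma 11 with $\theta=c/2$ supplies the subsystem. The first inequality in (13) is (1).

**Part (b).** Keep $\varepsilon$, $\lambda$ and $c$. Add a filter state $\xi$ with

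$$
\dot\xi=-\Omega\xi+\sqrt\Omega\,u,\qquad\xi(0)=0.
$$

Integration by parts gives $\langle\psi,u\rangle=\langle\psi-\dot\psi/\Omega,\sqrt\Omega\,\xi\rangle$ for each shifted probe. There are finitely many probes. Hence some $\Omega>\varepsilon$, independent of the controller, gives

$$
\int_{J_n}(\Omega-\varepsilon)|\xi|^2\ge(1-\zeta)r^n\quad\text{for all }n. \tag{16}
$$

Put $K_1=16K\varrho$, and choose $\omega>0$ with $e^{2\pi\lambda/\omega}>K_1^2$. Then

$$
\bar x=\sqrt{Ze^{\lambda s}}\,(\cos\omega s,\sin\omega s),\qquad s>-1,\quad 1/K_1<Z<K_1,
$$

defines smooth coordinates $(s,Z)$ on a spiral band in $\mathbb R^2$, because successive turns do not overlap. Take three smooth cutoffs with values in $[0,1]$:

- $\chi_1(s)$ is 0 for $s\le-1/2$ and 1 for $s\ge0$.
- $\chi_2(Z)$ is compactly supported in $(1/K_1,K_1)$ and is 1 on $[2/K_1,K_1/2]$.
- $\chi_3(Z)$ is 1 for $Z\le K_1/4$ and 0 for $Z\ge K_1/2$.

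Set $h=\chi_1\chi_2\,y(s)$ and $\phi=\chi_1\chi_2\chi_3$, both extended by zero off the band. As in (3), combine a motion along circles with a prescribed radial rate:

$$
\dot{\bar x}=\omega\begin{bmatrix}0&-1\\1&0\end{bmatrix}\bar x+\Big(\phi\,(\Omega-\varepsilon)|\xi|^2-|h|^2-\varepsilon|\bar x|^2\Big)\frac{\bar x}{2|\bar x|^2}.
$$

This system is smooth. Since $\frac{d}{dt}|\xi|^2\le|u|^2-\Omega|\xi|^2$, it belongs to $\mathbb S$ with storage $|\xi|^2+|\bar x|^2$ and rate $\varepsilon$.

To find its trajectory from $\bar x(0)=(1,0)$, let $E$ solve

$$
\dot E=\chi_3(Ee^{-\lambda t})(\Omega-\varepsilon)|\xi|^2-|y|^2-\varepsilon E,\qquad E(0)=1.
$$

Then $Ee^{-\lambda t}\le K_1/2$ at all times, since this quantity decreases at and above that level. Suppose $E(nT)\ge b^n$. Then $E\ge(1-\zeta)b^n-c^n\ge b^n/4$ on $J_n$. At the right endpoint there are two cases.

- If $Ee^{-\lambda t}\le K_1/4$ throughout $J_n$, then (16) gives
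$$E((n+1)T)\ge(1-\zeta)b^n+(1-\zeta)^2r^n-c^n\ge(1-2\zeta)(b^n-c^n+r^n)\ge b^{n+1}.$$
- Otherwise $E\ge4K\varrho^{n+1}$ at some time in $J_n$, and
$$E((n+1)T)\ge4(1-\zeta)K\varrho^{n+1}-c^n\ge K\varrho^{n+1}\ge b^{n+1}.$$

By induction, $Ee^{-\lambda t}\in[c,K_1/2]$ for all $t$, and $c>2/K_1$. So $\chi_1\chi_2=1$ along $\bar x(t)=\sqrt{E(t)}(\cos\omega t,\sin\omega t)$. This curve is therefore the solution, its output is $y$, and (13) holds.

It remains to bound derivatives. By (11), the probe amplitude on $J_n$ is $O(\varrho^{n/2})$, so every derivative of $y(s)$ is $O(e^{\lambda s/2})$. On the band, $|\bar x|$ is comparable to $e^{\lambda s/2}$ and bounded away from zero. All derivatives of positive order of $s$ and $Z$ with respect to $\bar x$ are bounded there. The chain rule gives the stated bounds, with constants independent of the controller.

**Part (c).** Stop the construction of Lemma 10 after $n$ intervals, and continue $y$ by zero. Choose $\varepsilon>0$ so that $e^{-\varepsilon|J_j|}\ge1-\zeta$ for all $j<n$. The estimates of part (a) show that each $E_i$ is positive on this finite horizon and ends at or above $b_i^n$.

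Lemma 11 applies with $\lambda=1$ and a small $\theta$. By (10), some $b_i^n$ is at least $\varrho^n$. Then (1) gives $\int|u_i|^2\ge\varrho^n-1$, which exceeds $C$ for large $n$. ∎

## Appendix F. Proof of Converse Moylan–Hill Theorem

If $\sum_ip_iW_i\prec0$, then $\sum_ip_iw_i^\delta\le0$ along the network for small $\delta$. Hence $\sum_ip_iV_i$ decays exponentially, and alternative 2 fails.

Suppose that no such weights exist. Then the compact convex set

$$
\{(\operatorname{tr}W_iY)_i:\ Y\succeq0,\ \operatorname{tr}Y=1\}
$$

meets the nonnegative orthant. Otherwise, strict separation would give $p\ge0$ with $\sum_ip_iW_i\prec0$, and a small perturbation would make $p$ positive.

Take $Y$ with $\operatorname{tr}W_iY\ge0$ for all $i$. Choose $\eta\in C_c^\infty(0,1)$ with $\int\eta\eta^{\mathsf T}=Y$, by applying $Y^{1/2}$ to a vector of orthonormal functions. Extend $\eta$ with period one. Put $y=e^{\lambda t/2}\eta$ for $t\ge0$, $y=0$ for $t<0$, and $u=My$.

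If $\eta_i\equiv0$, take $\Sigma_i$ to be $\dot x=-x$ with zero output. It lies in $\mathbb S(w_i^\delta)$ because $R_i\succeq0$.

For every other $i$, the periodic function $q_i=w_i^\delta((M\eta)_i,\eta_i)$ has mean $\operatorname{tr}W_iY+\delta\int_0^1|\eta_i|^2>0$. At least one such $i$ exists. For small $\lambda>0$, the periodic function

$$
Z_i(t)=\frac1{1-e^{-2\lambda}}\int_0^1e^{-2\lambda s}q_i(t-s)\,ds
$$

is thus positive. It solves $\dot Z_i=-2\lambda Z_i+q_i$. Hence $E_i=e^{\lambda t}Z_i$ satisfies (12) for $w_i^\delta$, with $\varepsilon=\lambda$, $k=\sqrt{R_i}\,u_i$ and a small $\theta$. Lemma 11 gives alternative 2. ∎

## Appendix G. Detail of the Ring Benchmark

For a one-state member of $\mathbb S$, maximizing the dissipation inequality over $u$ gives

$$
V'f+\tfrac14(V'g)^2+h^2<0\qquad(x\ne0).
$$

For $x\neq0$ it follows that $V'f<0$, $|gh|\le|f|$ and $|h^2/f|\le|V'|$. In particular $V'$ does not vanish there, so it has the sign of $x$.

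Define $U$ by $U(0)=0$ and $U'=-h^2/f$. Then $U$ is $C^1$, because $|U'|\le|V'|\to0$ at the origin. It is nonnegative and satisfies

$$
\dot U=-h^2-\frac{h^2g}{f}\,u\le-y^2+|y||u|.
$$

In the ring, the three numbers $a_i=y_i(y_{i+1}-y_{i-1})$ sum to zero. Therefore $\sum_i|a_i|=2\max_i|a_i|\le\sqrt2\,|y|^2$, and

$$
\sum_i\dot U_i\le-(1-\sqrt2\rho)|y|^2.
$$

So $y$ and $u$ are square integrable on the interval of existence. The inequality $\dot V_i\le u_i^2-\varepsilon V_i$ then gives global existence and $V_i\to0$. ∎

## Appendix H. Detail of the Integrator Benchmark

**The value of $\gamma^*$.** Take $\rho=1$ and, without loss of generality, $D=\operatorname{diag}(d,1)$. In the scaled variables the plant is $\dot z=(v+y_1)/d$, and rescaling time removes $d$.

For $\gamma>1$, the two Riccati equations of Doyle et al. (1989) have stabilizing solutions $X=Y=(1-\gamma^{-2})^{-1/2}$. Level $\gamma$ is achievable exactly when $XY<\gamma^2$, that is, when $\gamma^2>2$. Hence $\gamma^*=\sqrt2\rho$ in general.

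**The controller.** Cycle $n=1,2,\dots$ has two phases, each of length $n$. In the first, apply $v=0$ and compute the mean $\bar m$ of the measurement. In the second, apply $v=-\bar m/(4n)$. Within each phase the system is a cascade, so solutions exist globally.

**Convergence.** Let $z_0$ and $a_i=\sqrt{V_i}$ be the values at the start of cycle $n$, and put $e=a_1+a_2/\sqrt n$. Let $\varepsilon$ be the smaller of the two rates. All constants below depend only on $\varepsilon$.

In the first phase, with time measured from its start, $\frac d{dt}(e^{\varepsilon t}V_1)\le-e^{\varepsilon t}y_1^2$. This gives $\int|y_1|\le a_1/\sqrt\varepsilon$, so $z=z_0+O(a_1)$. By (1), the mean of $|y_2|$ is at most $\rho|z_0|+O(e)$. Thus

$$
\bar m=(1+s_2)z_0+O(e),\qquad|s_2|\le\rho.
$$

The second phase starts with $V_1\le e^{-\varepsilon n}a_1^2$, so (1) gives $\int|y_1|\le\rho|\bar m|/4+O(a_1)$. The cycle therefore ends at

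$$
z_0'=\Big(1-\tfrac14(1+s_1)(1+s_2)\Big)z_0+O(e),\qquad|s_1|\le\rho.
$$

Throughout the cycle, $|z|$ and $n|v|$ are $O(|z_0|+e)$. Also $V_i(t)\le e^{-\varepsilon t}a_i^2+\sup u_i^2/\varepsilon$. With $q=1-(1-\rho)^2/4$, the values at the start of the next cycle satisfy

$$
|z_0'|\le q|z_0|+Ce,\qquad a_1'\le e^{-\varepsilon n}a_1+\frac Cn(|z_0|+e),\qquad a_2'\le e^{-\varepsilon n}a_2+C(|z_0|+e).
$$

These are linear inequalities in $(|z_0|,a_1,a_2)$. Their nonnegative coefficient matrices converge to

$$
\begin{bmatrix}q&C&0\\0&0&0\\C&C&0\end{bmatrix},
$$

which has spectral radius $q<1$. The values at the starts of the cycles therefore tend to zero. The bounds within each cycle then give $z,x_1,x_2\to0$. ∎
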